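# Algorithm for Chance-Constrained Generalized Assignment with Approximation Ratio Below e/(e−1)

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the chance-constrained generalized assignment problem (CC-GAP), tasks are assigned to robots to maximize the total payoff, and each robot must stay within its resource budget with probability at least $p\ge 1/2$. For independent Gaussian consumption, Yang and Chakraborty gave an algorithm whose best ratio is 2, and general results on separable assignment give $e/(e-1)+\epsilon$. We present a randomized polynomial-time algorithm with ratio $1.5813<e/(e-1)$ for this model. The ratio does not depend on $p$, and neither the budgets nor the probabilities are relaxed. For fixed $p$, we also obtain a ratio below $e/(e-1)$ for all independent nonnegative distributions with bounded standardized third absolute moment, provided that the single-robot problem can be approximated arbitrarily well. Some restriction is necessary: for two-point distributions, with $p$ part of the input, beating $e/(e-1)$ by a constant is NP-hard even when the single-robot problem is easy.**

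## I. Introduction

A robot seldom knows in advance how much energy a task will take. Yang and Chakraborty [1] modeled this by treating consumption as random and requiring each robot to finish its tasks within budget with a prescribed probability. They showed that an $\alpha$-approximation for the single-robot problem, the chance-constrained knapsack problem (CC-KNAP), yields a $(1+\alpha)$-approximation for CC-GAP.

A better ratio follows from earlier work. CC-GAP is a separable assignment problem, so the rounding of Fleischer et al. [3], with the CC-KNAP approximation scheme of Goyal and Ravi [4], gives $e/(e-1)+\epsilon$, where $e/(e-1)=1.58197\ldots$. We know of no better published ratio for CC-GAP. For separable assignment in general this threshold is optimal under standard complexity assumptions [3], so any improvement has to use the form of the chance constraint.

**Contributions:** We determine conditions under which the threshold can be passed.

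1. For the mean-variance constraint of [1], which includes independent Gaussian consumption with any $p\ge1/2$, we obtain ratio $1.5813$ in randomized polynomial time (Theorem 1). The expected payoff is at least $0.6324$ of the optimum, compared with $1-1/e=0.63212\ldots$.
2. For fixed $p\in[1/2,1)$, and independent nonnegative consumption with standardized third absolute moment at most a constant $\beta$, an $\alpha$-approximation for CC-KNAP yields ratio $\alpha(e/(e-1)-\epsilon_0)$ for a constant $\epsilon_0(p,\beta)>0$ (Theorem 2). Here the true chance constraint is enforced, with no mean-variance surrogate.
3. For independent two-point distributions, with $p$ part of the input, no ratio $e/(e-1)-\epsilon$ is possible unless P = NP (Theorem 3).

The numerical gain in Theorem 1 is small. Its significance is that it is a constant, valid for all instances of the model. The main tool is a rounding theorem for arbitrary downward-closed constraints (Lemma 5). It beats $1-1/e$ whenever a constant share of the fractional payoff lies on a bounded number of tasks per robot.

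## II. Related Work

The algorithm of [1] adapts the method of Cohen, Katzir and Raz [2] for the deterministic generalized assignment problem (GAP). Shmoys and Tardos [5] introduced the slot construction that we use in Lemma 3. The threshold $e/(e-1)$ is due to [3]; see [13] for a recent algorithm for separable assignment.

The closest earlier result is that of Feige and Vondrák [6], who beat this threshold by a very small constant for deterministic GAP. There each task has a single size for each robot, and a task can always be replaced by a smaller one. Gaussian chance constraints have no such order (Section III-A). Wu and Liu [7] recently improved the corresponding bound for submodular welfare with demand queries, but a robot's payoff under a knapsack constraint is not submodular.

Several of our ideas have precedents. Splitting the agents into two random groups, and exploiting large LP marginals separately, appear in [6] and [7]. Fixing some variables at random and letting the others respond is used for bounded-degree constraint satisfaction by Håstad [10] and Barak et al. [11]. Tangent lines to the chance constraint are used in [1], [4] and [8]. De [9] studies CC-KNAP beyond the Gaussian case, with a relaxed probability.

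## III. Problem Formulation

### A. Chance-constrained generalized assignment problem

Robot $i$ has budget $W_i>0$. Task $j$ gives it payoff $a_{ij}\ge0$ and consumes a random amount $w_{ij}$, with mean $\mu_{ij}\ge0$ and variance $\sigma_{ij}^2$. These amounts are independent. A set $S$ of tasks is *feasible* for robot $i$ if

$$\mathbb P\Big(\sum_{j\in S}w_{ij}\le W_i\Big)\ge p.\tag{1}$$

CC-GAP asks for disjoint feasible sets $S_i$ that maximize $\sum_i a_i(S_i)$, where $a_i(S)=\sum_{j\in S}a_{ij}$.

For Gaussian consumption, put $C=\Phi^{-1}(p)\ge0$, $m_{ij}=\mu_{ij}/W_i$ and $v_{ij}=C^2\sigma_{ij}^2/W_i^2$. Then (1) becomes

$$m_i(S)+\sqrt{v_i(S)}\le1.\tag{2}$$

The distribution-free model of [1] has the same form with $C^2=p/(1-p)$. We call the problem with constraint (2) *mean-variance CC-GAP*, and take the numbers $a_{ij},m_{ij},v_{ij}\ge0$ as its rational input. In every model considered here, subsets of feasible sets are feasible.

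*Geometric interpretation:* The boundary of (2) is a parabola in the variance-mean plane. Its tangents give

$$\sqrt v\le v/u+u/4\qquad(u>0),\tag{3}$$

with equality at $u=2\sqrt v$. The feasible region is not convex. Two tasks with $(m,v)=((1-r)/2,\ r^2/2)$ fit together when they have the same $r\in[0,1]$, and never fit when their values of $r$ differ.

### B. Chance-constrained knapsack problem and fractional assignments

CC-KNAP is the problem for one robot, with arbitrary nonnegative payoffs. A *fractional assignment* gives each robot a probability distribution $z_i$ on its feasible sets, such that the marginals $x_{ij}=\mathbb P_{S\sim z_i}(j\in S)$ satisfy $\sum_i x_{ij}\le1$. Write $\mathbb E_i$ for expectation over $S\sim z_i$, and put

$$V_i=\mathbb E_i\,a_i(S),\qquad L=\sum_iV_i.$$

We discard robots with $V_i=0$.

**Fact 1** ([3]): *Given a polynomial-time $\alpha$-approximation for the single-robot problem and a constant $\epsilon>0$, one can compute in polynomial time a fractional assignment of polynomial support with $L\ge(1/\alpha-\epsilon)\mathrm{OPT}$.*

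We decompose payoffs into *layers* $\ell=(j,\tau)$ with $\tau>0$. An integral without limits means $\sum_j\int_0^\infty d\tau$; for the quantities computed by our algorithms it is a finite sum. Let

$$\chi_{i\ell}(S)=\mathbf 1[j\in S,\ a_{ij}\ge\tau],\qquad x_{i\ell}=\mathbb E_i\chi_{i\ell},$$

so that $a_i(S)=\int\chi_{i\ell}(S)$. Put $\rho=1-1/e$, and for each layer define

$$X=\sum_ix_{i\ell},\quad Z=\sum_ix_{i\ell}^2,\quad Q=\prod_i(1-x_{i\ell}),\quad \delta=1-Q-\rho X,\quad R=X(1-X)+Z.$$

Then $L=\int X$. Suppose each robot draws a set independently from $z_i$, and each drawn task goes to the robot that values it most among those that drew it. The expected payoff is

$$\int(1-Q)=\rho L+D,\qquad D=\int\delta.$$

The next lemma shows that the surplus $D$ controls all the error terms we will meet. Let $Q^i$ and $Q^{ik}$ denote $Q$ with the indicated factors omitted. Sums over $i\ne k$ range over ordered pairs.

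**Lemma 1:** *In every layer:*

*(a) $R\le2e\delta$;*

*(b) $\sum_ix_{i\ell}\,|Q^i-1/e|\le4.5\delta$;*

*(c) $\sum_{i\ne k}x_{i\ell}x_{k\ell}(Q^{ik}-1/e)^2\le2.55\delta$.*

*Proof:* Write $x_i=x_{i\ell}$ and assume $X>0$. The function $1-e^{-X}-\rho X$ vanishes at 0 and 1, and its second derivative is at most $-1/e$ between them. It is therefore at least $X(1-X)/(2e)$. Also $\sum x_i^3\ge Z^2$ by Cauchy–Schwarz, so

$$Q\le e^{-X}e^{-Z/2-Z^2/3}\le e^{-X}(1-Z/2).$$

Thus $e^{-X}-Q\ge Z/(2e)$, and adding the two bounds proves (a). We also obtain $1/e-Q\le\delta$. Since $1-Q\le X$, we have $\delta\le1/e$.

For a set $I$ of one or two robots, put $t=1-X+\sum_{i\in I}x_i\in[0,1]$. Then $Q\le Q^I\le e^{t-1}\le1/e+\rho t$, so

$$-\delta\le Q^I-1/e\le\rho t.$$

The sum in (b) is hence at most $\delta+\rho R\le(2e-1)\delta\le4.5\delta$.

For (c), put $q_i=x_i/X$ and $P=\sum q_i^2$. By convexity, $t^2\le1-X+X(q_i+q_k)^2$ for $I=\{i,k\}$. Jensen's inequality gives $\sum q_i^4\ge P^3$, so

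$$\sum_{i\ne k}q_iq_k(q_i+q_k)^2=2\sum_iq_i^3(1-q_i)+2\Big(P^2-\sum_iq_i^4\Big)\le\frac P2+2P^2(1-P)\le P.$$

The sum in (c) is therefore at most

$$\delta^2+\rho^2\big(X^2(1-X)+X^3P\big)\le\delta/e+\rho^2R\le(1/e+2e\rho^2)\delta\le2.55\delta.\qquad■$$

## IV. Solution Approach

We compute one fractional assignment and round it in two ways. *Slot rounding* is effective unless much of the payoff lies on each robot's largest tasks. *Response rounding* is effective in that remaining case.

**Definition 1:** A randomized algorithm is *$\alpha$-approximate* if its output is always feasible and has expected payoff at least $\mathrm{OPT}/\alpha$.

### A. Algorithm for CC-KNAP

The following result is known [4]. We include a short proof to show that feasibility is exact.

**Lemma 2:** *CC-KNAP with constraint (2) has a polynomial-time approximation scheme.*

*Proof:* Let $S^*$ be optimal. Guess its $\lceil1/\epsilon\rceil$ most valuable tasks, or all of $S^*$ if it is smaller. Among the other tasks, keep those with positive payoff no larger than any guessed payoff.

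Suppose $u=2\sqrt{v(S^*)}>0$. Then $S^*$ fits the ordinary knapsack with sizes $m_j+v_j/u$ and capacity $1-u/4$. By (3), every set that fits this knapsack is feasible. Add the kept tasks to the guess in nondecreasing order of $(m_j+v_j/u)/a_j$, for as long as they fit. This loses at most one kept task's payoff, which is at most $\epsilon\,a(S^*)$.

The ratios are affine in $1/u$. With ties broken by index, only quadratically many orders occur, and they can be listed from the crossing points. We try every guess, order and prefix, and test (2) exactly. To cover the case $v(S^*)=0$, we repeat the procedure on the tasks of zero variance. ■

### B. Slot rounding

Let $y_i$ be a vector in $[0,1]^{\text{tasks}}$, and let $s_{ij}\ge0$ be sizes. Lay out intervals of lengths $y_{ij}$ consecutively from 0, in nonincreasing order of size. Let $y'_{ij}$ be the length of the part of interval $j$ outside $[0,1]$. For $\ell=(j,\tau)$, put

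$$Y_\ell=\sum_{i:\,a_{ij}\ge\tau}y'_{ij}.$$

**Lemma 3:** *Suppose that, for each $i$, every subset of the support of $y_i$ with total size at most $\sum_js_{ij}y_{ij}$ is feasible for robot $i$. Then an assignment with payoff at least $\int\min(1,Y_\ell)$ can be computed in polynomial time.*

*Proof:* Following [5], call the intervals $[q-1,q]$ *slots*. Join each slot with $q\ge2$ to the tasks that overlap it in positive length. A task joined to slot $q$ is no larger than the average size in slot $q-1$, which is full. Any choice of at most one task per slot therefore has size at most $\sum_js_{ij}y_{ij}$, and is feasible.

The overlaps put mass at most one on each slot. Keeping only the most valuable unit of mass at each task gives a fractional matching of value $\int\min(1,Y_\ell)$. A maximum-weight bipartite matching is at least as valuable. ■

A single tangent in (3) can lose a quarter of the capacity. Algorithm 1 reduces this loss by letting each robot choose at random among nine tangents.

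**Algorithm 1** Slot rounding for constraint (2), with $c=0.96$

1. For each robot $i$, sort the support of $z_i$ by $r(S)=\sqrt{v_i(S)}$. Split it into nine consecutive groups of probability $1/9$, dividing atoms if needed. Let $x_i^g$ be the vector of marginals conditional on group $g$.
2. For each group, round the range of $r$ outward to multiples $r_-$ and $r_+$ of $1/200$, with $r_+>0$. Put $u_g=r_-+r_+$ and $\kappa_g=(1-u_g/4)/(1-r_-r_+/u_g)$.
3. Independently for each robot, choose group $g$ with probability $c/(9\kappa_g)$. Set $y_i=\kappa_gx_i^g$ and $s_{ij}=m_{ij}+v_{ij}/u_g$. With the remaining probability set $y_i=0$.
4. Return the assignment of Lemma 3.

**Lemma 4:** *Algorithm 1 is well defined and returns a feasible assignment. There are numbers $0\le d_{ij}\le x_{ij}$ with $\sum_jd_{ij}\le1/c$ such that, for $\theta=\sum_{i,j}a_{ij}d_{ij}/L$, its expected payoff is at least*

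$$\big(c(1-\theta)-0.0225\big)L-73.4D.$$

*Proof:* Let $\Delta_g=r_+-r_-$. Since $\Delta_g\le1$ and $\Delta_g\le u_g\le2$,

$$1\le\frac1{\kappa_g}=1+\frac{\Delta_g^2}{u_g(4-u_g)}\le1+\frac{\Delta_g}3.$$

The groups are consecutive, so $\sum_g\Delta_g\le1+18/200$. The probabilities in step 3 thus sum to at most $0.96(9+1.09/3)/9<1$.

A set $S$ in group $g$ satisfies $r^2\le u_gr-r_-r_+$. Its size is therefore at most

$$1-r+r^2/u_g\le1-r_-r_+/u_g.$$

Hence $\sum_js_{ij}y_{ij}\le1-u_g/4$, and (3) verifies the hypothesis of Lemma 3.

We have $\mathbb Ey_{ij}=cx_{ij}$. Define $d_{ij}=\mathbb E(y_{ij}-y'_{ij})/c$. These numbers satisfy the stated bounds, because each robot discards at most one unit of mass. Moreover, $\mathbb EY_\ell\le cX$ and $\int\mathbb EY_\ell=c(1-\theta)L$. Since

$$\mathbb Ey_{ij}^2\le\frac c9\sum_g(x_{ij}^g)^2\le9cx_{ij}^2,$$

independence gives $\operatorname{Var}Y_\ell\le9cZ$.

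Put $h=\min(\mathbb EY_\ell,0.84)$. Then $0\le\mathbb EY_\ell-h\le0.12X$, and $(Y_\ell-1)_+\le(Y_\ell-h)^2/(4(1-h))$. Therefore

$$\mathbb E(Y_\ell-1)_+\le\frac{9cZ+0.0144X}{0.64}=13.5Z+0.0225X.$$

Integrate, and use $\int Z\le2eD$ from Lemma 1(a). ■

### C. Response rounding

In the second rounding, a random half of the robots draw their sets first. The others shift probability toward sets that have become more useful. Define

$$N_i(S)=\max(a_i(S),V_i).$$

**Algorithm 2** Response rounding

1. Declare each robot *early* or *late* by an independent fair coin. Each early robot draws $S_i\sim z_i$ independently.
2. Put $\xi_{i\ell}=\chi_{i\ell}(S_i)$ for early robots and $\xi_{i\ell}=x_{i\ell}$ for late robots. Define
$$g_i(S)=\int\chi_{i\ell}(S)\prod_{k\ne i}(1-\xi_{k\ell}).$$
3. For each late robot, put $\lambda_i=\mathbb E_i[g_i/N_i]\,/\,\mathbb E_i[1/N_i]$ and $T_i=(g_i-\lambda_i)/N_i$. Independently draw $S_i$ with probability $z_i(S)(1+T_i(S))$.
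4. Give each drawn task to a robot with the largest payoff among those that drew it.

Step 3 defines a probability distribution. Indeed, $\mathbb E_iT_i=0$ and $0\le g_i\le a_i$. Since $1/N_i$ is a nonincreasing function of $a_i(S)$, we have $\mathbb E_i[a_i/N_i]\le V_i\,\mathbb E_i[1/N_i]$. Thus $\lambda_i\le V_i$, and $T_i\ge-1$.

**Lemma 5:** *Let the feasible families be arbitrary and downward closed. Suppose $0\le d_{ij}\le x_{ij}$ and $\sum_jd_{ij}\le K$ for every robot. Put*

$$\theta=\frac1L\sum_{i,j}a_{ij}d_{ij},\qquad B=\sum_i\mathbb E_i(a_i-V_i)_+.$$

*The expected payoff of Algorithm 2 is at least*

$$\rho L+0.3D+\frac{(B/e-4.5D)_+^2}{L+4B}+\frac{(\theta L-B-11D)_+^3}{12e^2KL^2}.\tag{4}$$

*Proof:* For functions of one set and of two sets, define the seminorms

$$\|f\|_i^2=\min_{\lambda\in\mathbb R}\mathbb E_i\frac{(f-\lambda)^2}{N_i},\qquad
\|F\|_{ik}^2=\min_{f,f'}\mathbb E\frac{(F(S,S')-f(S)-f'(S'))^2}{N_i(S)N_k(S')}.$$

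Here $S\sim z_i$ and $S'\sim z_k$ are independent, also when $i=k$. The first seminorm comes from a semi-inner product $\langle\cdot,\cdot\rangle_i$, obtained by projecting out the constants in a weighted $L^2$ space. The second comes from the tensor product of $\langle\cdot,\cdot\rangle_i$ and $\langle\cdot,\cdot\rangle_k$. Note that $\lambda_i$ attains the minimum for $f=g_i$.

*Step 1: the gain from responding.* Condition on step 1 of the algorithm. Put $\eta_{i\ell}=\mathbb E_i[T_i\chi_{i\ell}]$ for late robots and $\eta_{i\ell}=0$ for early ones. The conditional expected payoff is $\int\big(1-\prod_i(1-\xi_{i\ell}-\eta_{i\ell})\big)$.

All factors stay in $[0,1]$ along the segment from $\xi$ to $\xi+\eta$. Taylor's theorem gives

$$\prod_i(1-\xi_{i\ell}-\eta_{i\ell})\le\prod_i(1-\xi_{i\ell})-\sum_i\eta_{i\ell}\prod_{k\ne i}(1-\xi_{k\ell})+\frac12\Big(\sum_i|\eta_{i\ell}|\Big)^2.$$

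The linear sum integrates to $\sum_{\rm late}\mathbb E_i[T_ig_i]=\sum_{\rm late}\|g_i\|_i^2$. By Cauchy–Schwarz and $X\le1$, the square is at most $\sum_{\rm late}\mathbb E_i[T_i^2\chi_{i\ell}]$. This integrates to $\sum_{\rm late}\mathbb E_i[T_i^2a_i]\le\sum_{\rm late}\|g_i\|_i^2$.

The variables $\xi_{i\ell}$ are independent across robots and have means $x_{i\ell}$. Also, $g_i$ does not depend on robot $i$'s coin. The expected payoff is therefore at least

$$\rho L+D+\frac14\sum_i\mathbb E\|g_i\|_i^2.\tag{5}$$

*Step 2: separating the other robots' contributions.* Define

$$G_i(S)=\mathbb Eg_i(S)=\int\chi_{i\ell}(S)Q^i,\qquad\Gamma_{ik}(S,S')=\int\chi_{i\ell}(S)\chi_{k\ell}(S')Q^{ik}.$$

Let $\omega_k$ be robot $k$'s outcome in step 1. The functions $\mathbb E[g_i\mid\omega_k]-G_i$, for $k\ne i$, are mutually orthogonal projections of $g_i-G_i$. Such a function is zero if $k$ is late. If $k$ is early, it equals $\mathbb E_k\Gamma_{ik}(\cdot,S')-\Gamma_{ik}(\cdot,S_k)$. Using $1\ge V_k/N_k$, we get

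$$\mathbb E\|g_i\|_i^2\ge\|G_i\|_i^2+\frac12\sum_{k\ne i}V_k\|\Gamma_{ik}\|_{ik}^2.$$

The last seminorm is symmetric in $i$ and $k$, and $V_i+V_k\ge2\sqrt{V_iV_k}$. So the last term of (5) is at least

$$\frac14\sum_i\|G_i\|_i^2+\frac18\sum_{i\ne k}\sqrt{V_iV_k}\,\|\Gamma_{ik}\|_{ik}^2.\tag{6}$$

*Step 3: the first sum in (6).* Let $B_i=\mathbb E_i(a_i-V_i)_+$, and put $\iota_i=\mathbf 1[a_i>V_i]-\mathbb P(a_i>V_i)$. Then

$$\mathbb E_i\iota_i=0,\qquad|\iota_i|\le1,\qquad\mathbb E_i[a_i\iota_i]=B_i,\qquad\mathbb E_i[N_i\iota_i^2]\le V_i/4+B_i.$$

Lemma 1(b) gives $\sum_i\mathbb E_i|G_i-a_i/e|\le4.5D$, so $\sum_i\mathbb E_i[G_i\iota_i]\ge B/e-4.5D$. Subtracting a constant from $G_i$ does not change $\mathbb E_i[G_i\iota_i]$. Cauchy–Schwarz now yields

$$\frac14\sum_i\|G_i\|_i^2\ge\frac{(B/e-4.5D)_+^2}{L+4B}.\tag{7}$$

*Step 4: completing the second sum to a sum of squares.* Let $H_{ik}(S,S')=\int\chi_{i\ell}(S)\chi_{k\ell}(S')$. Both $H_{ik}$ and $\sqrt{V_iV_k}$ are at most $\sqrt{N_i(S)N_k(S')}$. Applying Cauchy–Schwarz over the layers, and then Lemma 1(c), gives

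$$\sum_{i\ne k}\sqrt{V_iV_k}\,\|\Gamma_{ik}-H_{ik}/e\|_{ik}^2\le\int\sum_{i\ne k}x_{i\ell}x_{k\ell}(Q^{ik}-1/e)^2\le2.55D.$$

The same bounds give $\sum_iV_i\|H_{ii}\|_{ii}^2\le\sum_i\mathbb EH_{ii}=\int Z\le2eD$.

Let $A=\sum_{i,k}\sqrt{V_iV_k}\,\|H_{ik}\|_{ik}^2$, now including the terms $i=k$. Since $\|F+F'\|^2\ge\frac23\|F\|^2-2\|F'\|^2$, the second term of (6) is at least

$$\frac{A-2eD}{12e^2}-\frac{2.55}{4}D\ge\frac A{12e^2}-0.7D.\tag{8}$$

By the tensor product structure,

$$A=\iint\Big(\sum_i\sqrt{V_i}\,\langle\chi_{i\ell},\chi_{i\ell'}\rangle_i\Big)^2.$$

Keep only the pairs of layers that belong to the same task. Define

$$f_{ij}=V_i\,\big\|\mathbf 1[j\in S]\big\|_i^2,\qquad F_j(\tau)=\sum_{i:\,a_{ij}\ge\tau}\frac{f_{ij}}{\sqrt{V_i}}.$$

The pair $(j,\tau),(j,\tau')$ contributes $F_j(\max(\tau,\tau'))^2$. Hence

$$A\ge\sum_j\int_0^\infty2\tau F_j(\tau)^2\,d\tau.\tag{9}$$

*Step 5: bounding $A$ from below.* Let $\bar a_j=\sum_ix_{ij}a_{ij}$, so that $\sum_j\bar a_j=L$. Tasks with $\bar a_j=0$ contribute nothing and are ignored. Put

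$$b_{ij}=\min(a_{ij},\bar a_j)^{4/3}\,\bar a_j^{-1/3},\qquad h_{ij}=\min(d_{ij},f_{ij}).$$

Cauchy–Schwarz on $[0,\bar a_j]$ bounds the $j$th term of (9) from below by

$$\frac1{\bar a_j^2}\Big(\int_0^{\bar a_j}2\tau F_j(\tau)\,d\tau\Big)^2=\frac1{\bar a_j}\Big(\sum_i\frac{f_{ij}b_{ij}^{3/2}}{\sqrt{V_i}}\Big)^2.$$

Apply Cauchy–Schwarz over $j$, and then Hölder's inequality with $\sum_{i,j}h_{ij}V_i\le KL$. This gives

$$A\ge\frac1L\Big(\sum_{i,j}\frac{h_{ij}b_{ij}^{3/2}}{\sqrt{V_i}}\Big)^2\ge\frac{\big(\sum_{i,j}h_{ij}b_{ij}\big)^3}{KL^2}.\tag{10}$$

It remains to compare $\sum h_{ij}b_{ij}$ with $\theta L$. Let $U_i=1-V_i/N_i$. Then $0\le U_i\le a_i/(4V_i)$, so $\mathbb E_iU_i\le1/4$. With $x'_{ij}=x_{ij}-\mathbb E_i[U_i\mathbf 1_{j\in S}]$, evaluating the seminorm gives

$$x_{ij}\ge f_{ij}=x'_{ij}-\frac{(x'_{ij})^2}{1-\mathbb E_iU_i}\ge x'_{ij}-\frac43x_{ij}^2.$$

Since $h_{ij}\ge d_{ij}-(x_{ij}-f_{ij})$ and $U_ia_i=(a_i-V_i)_+$,

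$$\sum_{i,j}h_{ij}a_{ij}\ge\theta L-B-\frac43\int Z.$$

Next, $b_{ij}\ge a_{ij}-|a_{ij}-\bar a_j|$. This is immediate for $a_{ij}\ge\bar a_j$, and follows from the convexity of $a^{4/3}$ otherwise. Let $J$ equal $a_{ij}$ with probability $x_{ij}$ for each $i$, and zero with the remaining probability. Let $J'$ be an independent copy. Then

$$\sum_ix_{ij}|a_{ij}-\bar a_j|\le\mathbb E|J-J'|=2\int_0^\infty X(1-X)\,d\tau.$$

By Lemma 1(a), it follows that

$$\sum_{i,j}h_{ij}b_{ij}\ge\theta L-B-2\int R\ge\theta L-B-11D.$$

Combining this with (5)–(8) and (10) proves (4). ■

### D. Algorithm for CC-GAP

**Algorithm 3** Algorithm for mean-variance CC-GAP

1. Use Fact 1 and Lemma 2 to compute a fractional assignment with $L\ge0.99995\,\mathrm{OPT}$.
2. Run Algorithms 1 and 2.
3. Return the assignment with the larger payoff.

**Lemma 6 (Feasibility):** *Algorithm 3 runs in polynomial time, and its output always satisfies (2) for every robot.*

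*Proof:* The distributions have polynomial support, so both roundings take polynomial time. Algorithm 1 is feasible by Lemma 4. Algorithm 2 gives the robots disjoint subsets of feasible sets. ■

**Theorem 1 (Approximation ratio):** *For mean-variance CC-GAP, Algorithm 3 has expected payoff at least $0.6324\,\mathrm{OPT}$. It is therefore $1.5813$-approximate.*

*Proof:* Scale the payoffs so that $L=1$. We show that one of the two roundings has expected payoff at least $0.63244$. If Algorithm 1 does not, Lemma 4 gives

$$\theta>0.317-77D.$$

Apply Lemma 5 with the same $d_{ij}$ and $K=1/0.96$. For all real $t$ we have $t_+^3\ge0.27t-0.054$. The last term of (4) is thus at least

$$\frac{0.08}{e^2}\big(0.27(0.317-B-88D)-0.054\big)\ge0.000342-0.00293B-0.258D.$$

Also $t_+^2/w\ge2ut-u^2w$ for $u,w>0$. With $u=0.0041$, the third term of (4) is at least

$$0.0082(B/e-4.5D)-0.0041^2(1+4B)\ge0.00294B-0.037D-0.000017.$$

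After these bounds are added to $\rho+0.3D$, the coefficients of $B$ and $D$ are nonnegative. Algorithm 2 therefore has expected payoff at least $\rho+0.000325>0.63244$. Finally, $0.63244\cdot0.99995>0.6324$. ■

## V. Non-Gaussian Resource Consumption

We now return to constraint (1), whose truth need not be determined by means and variances.

### A. Bounded third moments

**Theorem 2:** *Fix $p\in[1/2,1)$ and $\beta\ge1$. There is an $\epsilon_0=\epsilon_0(p,\beta)>0$ with the following property. Suppose the $w_{ij}$ are independent and nonnegative, their means and variances are given, and*

$$\mathbb E|w_{ij}-\mu_{ij}|^3\le\beta\sigma_{ij}^3.$$

*Then, for constant $\alpha$, a polynomial-time $\alpha$-approximation for CC-KNAP under (1) yields a randomized polynomial-time $\alpha(e/(e-1)-\epsilon_0)$-approximation for CC-GAP under (1).*

The theorem is of interest for $\alpha$ close to 1. One value of $\beta$ covers all log-concave laws, including uniform, exponential and truncated Gaussian consumption.

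*Proof:* Scale each budget to 1. Let $\phi$ be the standard normal density, and put

$$C=\Phi^{-1}(p),\qquad\epsilon=0.01,\qquad\sigma_0=\frac{\epsilon\sqrt{1-p}}{2+2C}.$$

Fix a rational $\gamma>0$ with $\beta\gamma<\epsilon\,\phi(C+\epsilon/\sigma_0)$. Call task $j$ *light* for robot $i$ if $\sigma_{ij}\le\gamma$, and *heavy* otherwise.

*Light tasks.* For a set of light tasks whose total consumption has mean $\mu$ and variance $\sigma^2$, we claim that

$$\mu+C\sigma\le0.99\ \Longrightarrow\ \text{feasible}\ \Longrightarrow\ \mu+C\sigma\le1.01.\tag{11}$$

Suppose first that $\sigma\ge\sigma_0$. By the Berry–Esseen theorem [14], the distribution function of the standardized total differs from $\Phi$ by at most $\beta\gamma/\sigma$. Moving the argument of $\Phi$ from $C$ by $\epsilon/\sigma$, in either direction, changes its value by more than this. Both implications follow.

Now suppose that $\sigma<\sigma_0$. If $\mu\le0.99$, Chebyshev's inequality bounds the overflow probability by $\sigma^2/\epsilon^2<1-p$. If $\mu+C\sigma>1.01$, then $\mu>1+\epsilon/2$, and the probability of staying within budget is at most $4\sigma^2/\epsilon^2<1-p\le p$. This proves (11).

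*Heavy tasks.* Let $\zeta$ be the standardized consumption of a heavy task. Cauchy–Schwarz gives $1\le\mathbb E|\zeta|\cdot\mathbb E|\zeta|^3$, so

$$\frac1{2\beta}\le\mathbb E\zeta_+\le\frac1{4\beta}+\sqrt{\mathbb P\big(\zeta\ge1/(4\beta)\big)}.$$

The task thus consumes at least $\gamma/(4\beta)$ with probability at least $1/(16\beta^2)$. By independence and nonnegativity, sufficiently many heavy tasks exceed the budget with probability more than $1/2$. Hence every feasible set contains at most $K_0=K_0(p,\beta)$ heavy tasks.

*Rounding.* Compute a fractional assignment by Fact 1. Choose a rational $C'\in[C^2,1.01C^2]$, and use the sizes $s_{ij}=\mu_{ij}+C'\sigma_{ij}^2$.

By (11), the light part of any feasible set has size at most $1.01^3$. Conversely, by (3) with $u=1$ and (11), every set of light tasks with size at most $0.74$ is feasible. Since $0.7\cdot1.01^3<0.74$, Lemma 3 applies with $y_{ij}=0.7x_{ij}$ on light tasks and $y_{ij}=0$ on heavy tasks.

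Put $d_{ij}=x_{ij}$ for heavy tasks and $d_{ij}=(y_{ij}-y'_{ij})/0.7$ for light tasks. Then $\sum_jd_{ij}\le K:=K_0+2$. No task has load above one, so Lemma 3 gives payoff at least $0.7(1-\theta)L$. This is at least $0.665L$ if $\theta\le0.05$.

Suppose $\theta>0.05$. Then (4) exceeds $\rho L$ by a positive multiple of $L$ that depends only on $K$:

- If $D\ge\theta L/100$, use its second term.
- Otherwise, if $B\ge\theta L/2$, use its third term and $B/e-4.5D\ge B/4$.
- Otherwise, use its last term and $\theta L-B-11D\ge0.39\,\theta L$.

Return the better of the two assignments, and take the error in Fact 1 sufficiently small. ■

### B. Two-point distributions

We use the result of Khot et al. [12] that welfare maximization is NP-hard to approximate within $1-1/e+\epsilon$, for every $\epsilon>0$, already for explicitly given coverage valuations. In that problem each player $t\ge1$ has a universe of elements, and each good $i$ corresponds to a subset $A_{it}$ of this universe. A player's value is the weight covered by the goods it receives. Our reduction is in the spirit of the hardness proof for caching in [3].

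**Theorem 3:** *For every $\epsilon>0$, it is NP-hard to approximate CC-GAP within $e/(e-1)-\epsilon$ when consumption has independent nonnegative two-point distributions and $p$ is part of the input. This holds on instances for which CC-KNAP is exactly solvable in polynomial time.*

*Proof:* Make the universes disjoint, and let $n\ge2$ be their total size. Create a robot with budget 1 for each good, and a task of type $t$ for each element of player $t$. Robot $i$ earns the weight of the element if it lies in $A_{it}$, and zero otherwise.

Put $\pi=1/n^2$, $p=1-\pi/2$ and $\epsilon_t=(2n)^{-t}$. A task of type $t$ consumes the high amount $1-n\epsilon_t$ with probability $\pi$, and the low amount $\epsilon_t$ otherwise.

A set of tasks of one type exceeds the budget only if two of them are high. This has probability at most $n^2\pi^2/2=\pi/2$, so the set is feasible. If a set contains tasks of types $t<t'$, it exceeds the budget whenever the latter task is high, because $\epsilon_t>n\epsilon_{t'}$. This has probability $\pi>1-p$.

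The feasible sets are therefore exactly the sets of a single type, and CC-KNAP is solved by trying each type. Letting robot $i$ serve type $t$ corresponds to giving good $i$ to player $t$. Solutions convert in both directions without loss of value. ■

## VI. Conclusion

Mean-variance CC-GAP admits a randomized $1.5813$-approximation with exact feasibility. This improves both the ratio 2 of [1] and the ratio $e/(e-1)+\epsilon$ that follows from [3] and [4]. For fixed $p$, the threshold can also be passed under a third-moment bound, given a sufficiently accurate single-robot algorithm. It cannot be passed for arbitrary two-point distributions and arbitrary $p$ unless P = NP. We have not optimized the constant, and the best possible ratio for Gaussian consumption remains open.
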